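# THE LIMITS OF FIRST-ORDER CONDITIONS FOR SHARP MINIMA AND SHARP EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann proved that a pointwise first-order condition implies sharp efficiency when the cone of feasible directions has a weakly compact base. We examine how far this hypothesis can be relaxed for closed convex feasible sets in Banach spaces. An infinite-dimensional Banach space of density $\kappa$ contains a bounded convex body that has an exposed point and on which the implication holds at every point, for any finite number of objectives, if and only if the space is reflexive and $\kappa^\omega=\kappa$. For each $m$, we construct a compact convex set on which the implication holds everywhere for $m$ objectives but fails for $m+1$. For a separable infinite-dimensional objective space, we show that the hypothesis is necessary up to a finite-dimensional subspace, provided the first-order condition can be satisfied at all. Moreover, Hamann's minimality condition for convex composite functions is valid in a normed range space exactly when that space is barrelled.

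**Keywords.** Sharp minimum; Superefficiency; Cone of feasible directions; Weakly compact base; Convex composite function; James boundary.

**2020 Mathematics Subject Classification.** 90C29, 49J52, 46B26.

## 1. INTRODUCTION

A unique solution of a linear program is automatically sharp, and therefore survives perturbations of higher order. One would like to know which other feasible sets behave in this way. Consider the problem

$$\min_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

where $f:X\to Y$ is Fréchet-differentiable at $x\in A$ and $K\subseteq Y$ is an ordering cone, together with the condition

$$\forall\, w\in A\setminus\{x\}\ \ \exists\, l^*\in K^*:\quad l^*(f'(x)(w-x))>0. \tag{1.2}$$

For linear $f$, this says that $x$ is the only feasible $w$ with $f(w)\in f(x)-K$. Hamann [10, Theorem 3.1] showed that if $\mathbb R_+(A-x)$ has a weakly compact base, then (1.2) yields $a,r>0$ with

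$$d_{-K}(f(w)-f(x))\ge a\|w-x\|\quad\text{for all } w\in A\cap B(x,r). \tag{1.3}$$

From this *sharp efficiency* he derived strict efficiency and superefficiency in the sense of [3].

We ask when (1.2) implies (1.3) for a closed convex set $A$ in a Banach space. Our main result, Theorem 4.2, describes the infinite-dimensional spaces in which this can happen, for finitely many objectives, at all points of a body that has an exposed point. They are the reflexive spaces whose density satisfies $\kappa^\omega=\kappa$, and in these spaces such bodies approximate every body. Theorem 3.1 treats a single point and a separable infinite-dimensional $Y$. Unless (1.2) cannot be satisfied, Hamann's hypothesis is then necessary up to a finite-dimensional subspace. Theorem 4.1 shows that no finite number of objectives forces this conclusion. Before that, Theorem 2.1 gives the exact range of the scalar result [10, Theorem 2.1], which needs an additional assumption.

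The closest earlier results that we know are the following. In Euclidean spaces, Fadili, Nghia and Phan [7] use closedness of a cone of feasible directions as a sufficient condition for passing from unique to strong minima. For one objective and a closed pointed cone, our question is whether all bases defined by functionals are bounded; Casini and Miglierina [4] relate this to reflexivity. Lindenstrauss and Phelps [13] proved that a body in an infinite-dimensional reflexive space has uncountably many extreme points, and Fonf [9] obtained uncountably many exposed points in the separable case. We need, and prove, the lower bound $\kappa^\omega$ for James boundaries. The device of attaching a new direction to every point when $\kappa^\omega=\kappa$ is due to Klee [12], and De Bernardi, Russo and Somaglia [5] used it to tile nonseparable Hilbert spaces.

All spaces are real, and operators are bounded and linear. We write $B(x,r)$ for open balls, $B(X)$ for the closed unit ball, $\operatorname{cor}$ for the algebraic interior, $\operatorname{dens}X$ for the least cardinality of a dense set, and $\mathfrak c=2^\omega$. An *ordering cone* is a closed, convex, pointed cone $K\ne\{0\}$. A *body* is a bounded closed convex set with nonempty interior. A point of $A$ is *exposed* if it is the only maximizer on $A$ of some continuous linear functional. Further,

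$$K^*:=\{y^*\in Y^*\mid y^*\ge 0\text{ on }K\},\qquad d_S(y):=\inf_{s\in S}\|y-s\|,\qquad \sigma_M(y):=\sup_{y^*\in M}y^*(y),$$

$$C(A,x):=\mathbb R_+(A-x),\qquad L(A,x):=C(A,x)\cap-C(A,x),\qquad \mathbb R_+\emptyset:=\{0\}.$$

Besides textbook results (see [6]), we use three theorems.

**(J)** A nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it [11].

**(AL1)** Every nonempty weakly compact convex subset of a Banach space has an exposed point [1].

**(AL2)** Every reflexive space admits an injective operator into some $c_0(\Gamma)$ [1].

## 2. THE MINIMALITY CONDITION FOR CONVEX COMPOSITE FUNCTIONS

Let $X,Y$ be normed spaces, $g:Y\to\mathbb R\cup\{+\infty\}$ convex, and $f:X\to Y$ Fréchet-differentiable at $x\in A$. Suppose that $f(x)\in\operatorname{cor}(\operatorname{dom}g)$, that $\partial g(f(x))\neq\emptyset$, and that for some $b>0$

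$$\sigma_{\partial g(f(x))}(f'(x)(w-x))\ge b\|w-x\|\quad\text{for all }w\in A. \tag{2.1}$$

According to [10, Theorem 2.1], $g\circ f$ then has a *sharp minimum* on $A$ at $x$. This means that $g(f(w))\ge g(f(x))+a\|w-x\|$ on $A\cap B(x,r)$ for some $a,r>0$.

An example modelled on the two-norm discrepancy of optimal control (see [14]) shows that this can fail for incomplete $Y$. Take $A=X=L^2[0,1]$, let $Y$ be the same space with the $L^1$-norm, and put $g=\|\cdot\|_2$ and $f(w)=\sin\circ\, w$. Since $|\sin t-t|\le t^2$, the derivative $f'(0)$ is the inclusion. Also $\sigma_{\partial g(0)}=g$, so (2.1) holds at $x=0$ with $b=1$. But $f(\pi 1_E)=0$ for every measurable set $E$.

Recall that $Y$ is *barrelled* if every pointwise bounded subset of $Y^*$ is norm bounded.

**Theorem 2.1.** *For a normed space $Y$, the following are equivalent.*

1.) *$Y$ is barrelled.*

2.) *For all $X,A,x,f,g$ as above, (2.1) implies that $g\circ f$ has a sharp minimum on $A$ at $x$.*

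*If $Y$ is not barrelled, there are an inner product space $X$, a continuous quadratic polynomial $f$ and a finite lower semicontinuous sublinear $g$ such that (2.1) holds for $A=X$ and $x=0$, although $0$ is not a local minimizer of $g\circ f$.*

*Proof.* The set $M=\partial g(f(x))$ is pointwise bounded because $f(x)\in\operatorname{cor}(\operatorname{dom}g)$. If $Y$ is barrelled, $M$ is norm bounded, and

$$g(f(w))-g(f(x))\ge\sigma_M(f(w)-f(x))\ge b\|w-x\|-o(\|w-x\|)\quad(w\in A).$$

Now suppose that $Y$ is not barrelled. Take a pointwise bounded sequence in $Y^*$ whose norms tend to infinity, and divide each term by the square root of its norm. This gives $\varphi_j\to0$ pointwise with $\|\varphi_j\|\to\infty$. We construct a biorthogonal system $(u_n,z_n^*)_{n\ge0}$ in $Y\times Y^*$ with

$$\|u_n\|\le 8^{-n},\qquad |z_n^*(y)|\le 2\sup_j|\varphi_j(y)|\quad(y\in Y). \tag{2.2}$$

Given the terms with index $k<n$, consider the projection $Py=y-\sum_{k<n}z_k^*(y)u_k$. Since $\|\varphi_j\circ P-\varphi_j\|\to0$, there is $j$ with

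$$\sum_{k<n}|\varphi_j(u_k)|\le\tfrac12,\qquad\|\varphi_j\circ P\|>8^n\|P\|.$$

Put $z_n^*=\varphi_j\circ P$ and $u_n=Py$, where $z_n^*(y)=1$ and $\|y\|\le 8^{-n}/\|P\|$. Biorthogonality and (2.2) are preserved.

Let $X$ be the space of finitely supported sequences with the $\ell_2$-norm, and define

$$g(y)=z_0^*(y)+\Big(\sum_{n\ge1}4^{-n}z_n^*(y)^2\Big)^{1/2},\qquad f(h)=\sum_{n\ge1}2^n(h_n-nh_n^2)u_n-\|h\|^2u_0.$$

By (2.2), $g$ is finite and $f$ is a continuous polynomial. Being a supremum of continuous linear functionals, $g$ equals $\sigma_{\partial g(0)}$. Since $g(f'(0)h)=\|h\|$, condition (2.1) holds. However, $g(f(e_n/n))=-n^{-2}<0=g(f(0))$ for the unit vectors $e_n$. ☐

Theorem 2.2 and Section 3 of [10] concern functions $g$ that are continuous at $f(x)$, and are not affected.

## 3. THE EFFICIENCY CONDITION AT A SINGLE POINT

From now on, $X$ and $Y$ are Banach spaces, $A\subseteq X$ is closed and convex, $x\in A$, and $K\subseteq Y$ is an ordering cone.

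**Definition 3.1.** 1.) $A$ is **$K$-regular** at $x$ if (1.2) implies (1.3) for every $f:X\to Y$ that is Fréchet-differentiable at $x$.

2.) An operator $T:X\to Y$ is **admissible** on a cone $C$ if $Tc\notin-K$ for all $c\in C\setminus\{0\}$. It is **uniformly admissible** if $d_{-K}(Tc)\ge a\|c\|$ on $C$ for some $a>0$.

3.) A cone is of **compact type** if it equals $L+\mathbb R_+W$, where $L$ is a finite-dimensional subspace and $W$ is a weakly compact convex set, possibly empty, with $W\cap L=\emptyset$.

By separation, (1.2) means that $f'(x)$ is admissible on $C(A,x)$. Hamann's hypothesis is compact type with $L=\{0\}$. The first lemma shows that nothing is gained by asking for mere local efficiency in place of (1.3).

**Lemma 3.1.** *The following are equivalent.*

1.) *$A$ is $K$-regular at $x$.*

2.) *For each continuously differentiable $f$ satisfying (1.2), there is $r>0$ such that $f(x)$ is an efficient point of $f(A\cap B(x,r))$.*

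3.) *Every operator that is admissible on $C(A,x)$ is uniformly admissible on it.*

*Proof.* Since $d_{-K}$ is 1-Lipschitz, 3.) implies 1.). Clearly 1.) implies 2.).

Suppose that $T$ violates 3.), and assume $x=0$. Take unit vectors $c_n\in C(A,0)$ with $d_{-K}(Tc_n)<2^{-n}$. As $K\neq\{0\}$, there are $v_n\in Y$ with $\|v_n\|\le2^{1-n}$ and $Tc_n+v_n\in-K\setminus\{0\}$. Choose $x_n^*\in B(X^*)$ with $x_n^*(c_n)=1$, and a $C^1$ function $\beta:\mathbb R\to\mathbb R$ that vanishes outside $(\frac12,2)$ and has $\beta(1)=1$. Select $t_n>0$ successively, so small that

$$t_nc_n\in A,\qquad t_n\le t_{n-1}/2,\qquad t_jx_n^*(c_j)/t_n\notin(\tfrac12,2)\ \text{ for } j<n.$$

Put

$$f(w)=Tw+\sum_n t_n\,\beta\big(x_n^*(w)/t_n\big)\,v_n.$$

The series and the series of derivatives converge uniformly. Thus $f$ is $C^1$, $f(0)=0$ and $f'(0)=T$. At $w=t_jc_j$ all terms with $n\ne j$ vanish, so $f(t_jc_j)=t_j(Tc_j+v_j)\in-K\setminus\{0\}$. Hence 2.) fails. ☐

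Hamann's argument extends to cones of compact type.

**Lemma 3.2.** *A cone $C$ of compact type is closed and convex, and every operator admissible on $C$ is uniformly admissible on $C$.*

*Proof.* Convexity is clear. Let $G=\{u+tw\mid u\in L,\ w\in W,\ t\ge0,\ \|u\|+t=1\}$; if $W=\emptyset$, let $G$ be the unit sphere of $L$. Then $G$ is weakly compact, $0\notin G$ and $C=\mathbb R_+G$, so $C$ is closed. If $T$ is admissible, the continuous sublinear function $d_{-K}\circ T$ is weakly lower semicontinuous and positive on $G$. It is therefore bounded away from zero on the bounded set $G$. ☐

If $Y$ is separable, there is $k^*\in Y^*$ that is *strictly positive*, i.e., positive on $K\setminus\{0\}$. Indeed, take $k^*=\sum2^{-n}k_n^*$ with $(k_n^*)$ weak*-dense in $K^*\cap B(Y^*)$.

At an exposed point, regularity for finitely many objectives depends only on their number.

**Proposition 3.1.** *Let $\dim Y<\infty$, let $e^*\in X^*$ be positive on $C(A,x)\setminus\{0\}$, and put $\mathbf B=\{c\in C(A,x)\mid e^*(c)=1\}$. Then $A$ is $K$-regular at $x$ if and only if $T(\mathbf B)$ is compact for every operator $T:X\to Y$. In this case $\operatorname{cl}\mathbf B$ is weakly compact.*

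*Proof.* Suppose that all these images are compact. Then $\mathbf B$ is weakly bounded, hence bounded, and (J) shows that $\operatorname{cl}\mathbf B$ is weakly compact. For admissible $T$, the set $T(\mathbf B)$ has positive distance from $-K$, so $T$ is uniformly admissible.

Conversely, assume regularity. For $k\in K\setminus\{0\}$, the operator $e^*(\cdot)k$ is admissible, hence uniformly so. Thus $\mathbf B$ is bounded. Suppose that $p\in\operatorname{cl}T(\mathbf B)\setminus T(\mathbf B)$, and put $S=T-e^*(\cdot)p$. The convex set $S(\mathbf B)$ omits $0$, so some $l\in Y^*\setminus\{0\}$ is nonnegative on it. Choose a strictly positive $k^*$ and an automorphism $J$ of $Y$ with $k^*\circ J=l$. Then $JS$ is admissible. It is not uniformly admissible, since $0\in\operatorname{cl}JS(\mathbf B)$ and $0\notin\operatorname{cl}\mathbf B$. This contradicts Lemma 3.1. ☐

With infinitely many objectives, Lemma 3.2 has a converse for each ordering cone.

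**Theorem 3.1.** *Let $Y$ be separable and infinite-dimensional, and suppose that some operator $X\to Y$ is admissible on $C(A,x)$. Then $A$ is $K$-regular at $x$ if and only if $C(A,x)$ is of compact type.*

*Proof.* Sufficiency follows from the two lemmas. Assume regularity, put $C=C(A,x)$ and $D=\operatorname{cl}C$, and fix a strictly positive $k^*$.

*Step 1.* Call a sequence $(x_n^*)$ in $X^*$ *total on $C$* if no nonzero $c\in C$ is annihilated by all its terms. We claim that there are then $N$ and $a>0$ with

$$\max_{n\le N}|x_n^*(c)|\ge a\|c\|\quad(c\in C). \tag{3.1}$$

We may assume $\|x_n^*\|\le1$. Take a normalized basic sequence $(y_n)$ in $\ker k^*$. The operator $T=\sum2^{-n}x_n^*(\cdot)y_n$ is admissible, so $\|Tc\|\ge2a\|c\|$ on $C$ for some $a>0$. Now (3.1) holds as soon as $2^{-N}\le a$.

A total sequence exists: compose an admissible operator with a sequence in $Y^*$ that separates points. Hence there is an operator $F:X\to\mathbb R^N$ with $\|Fc\|\ge\|c\|$ on $D$. In particular, $L:=D\cap-D$ is finite-dimensional. Let $\pi$ be a bounded projection onto $L$.

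*Step 2.* There is $e^*\in X^*$ with

$$e^*(c)\ge\|c-\pi c\|\quad(c\in D). \tag{3.2}$$

To see this, let $E=\operatorname{cl}F(D)$ and $y\in E\cap-E$. Take $u_n,v_n\in D$ with $Fu_n\to y$ and $Fv_n\to-y$. Then $\|u_n+v_m\|\le\|Fu_n+Fv_m\|\to0$ as $n,m\to\infty$, so $(u_n)$ converges to a point of $L$. Thus $E\cap-E=F(L)$.

The cone $E/F(L)$ is closed, pointed and finite-dimensional, so some linear functional $l$ satisfies $l\ge d_{F(L)}$ on $E$. For $c\in D$ and $u\in L$ we have $c-u\in D$, and so $\|c-u\|\le\|Fc-Fu\|$. Therefore $d_L(c)\le l(Fc)$. As $\|c-\pi c\|\le\|I-\pi\|\,d_L(c)$, a multiple of $l\circ F$ satisfies (3.2). Note that $e^*$ vanishes on $L$.

*Step 3.* We show $L\subseteq C$. Take a subspace $Z_1\subseteq Y$ of dimension $\dim L+2$ that meets $K\setminus\{0\}$, and give it an inner product. Let $k$ be a point of largest Euclidean norm in the compact set $K\cap Z_1\cap\{k^*=1\}$. The kernel of the functional $\langle k,k\rangle k^*-\langle k,\cdot\rangle$ on $Z_1$ meets $K$ exactly in $\mathbb R_+k$. So there is a subspace $Z$ of dimension $\dim L+1$ with $Z\cap K=\mathbb R_+k$.

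Suppose that $u\in L\setminus C$. Choose an isomorphism $J:\mathbb R\times L\to Z$ with $J(0,u)=-k$, and put $Tc=J(e^*(c),\pi c)$. If $c\in C$ and $Tc\in-K$, then $e^*(c)=0$ and $\pi c\in\mathbb R_+u$. By (3.2), $c=\pi c$, and so $c=0$. Thus $T$ is admissible, hence uniformly admissible on $C$, and by continuity on $D$. This contradicts $Tu=-k$.

*Step 4.* Put $W=\{c\in C\mid\pi c=0,\ e^*(c)=1\}$. By Steps 2 and 3, $W$ is bounded, convex and disjoint from $L$, and $C=L+\mathbb R_+W$. We may assume $W\ne\emptyset$. This set has the following property.

(∗) *If $(w_j)\subseteq W$ and $x_n^*(w_j)\to\alpha_n$ as $j\to\infty$ for every $n$, then some $w\in W$ satisfies $x_n^*(w)=\alpha_n$ for all $n$.*

Otherwise the coordinates of $\pi$ and the functionals $x_n^*-\alpha_ne^*$ would form a sequence that is total on $C$. Each of its terms tends to zero along $(w_j)$, while $\|w_j\|\ge1/\|e^*\|$. This contradicts (3.1).

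By (∗), every functional attains its supremum on $W$, so $\operatorname{cl}W$ is weakly compact by (J). Finally, $W$ is the union of the closed convex sets $W_n=\{c\in n(A-x)\mid \pi c=0,\ e^*(c)=1\}$. If $w_0\in\operatorname{cl}W\setminus W$, separation gives $x_n^*$ with $x_n^*(w_0)\notin x_n^*(W_n)$ for each $n$, contrary to (∗). Hence $W$ is weakly compact. ☐

**Remark 3.1.** Separability of $Y$ cannot be omitted. By [2], there is an infinite-dimensional Banach space $X$ on which every injective operator is surjective. Take $A=X$, $Y=X\times\mathbb R$ and $K=\{0\}\times\mathbb R_+$. An operator $(T_1,l)$ is admissible exactly when $T_1$ is injective, and then $T_1$ is an isomorphism. So $A$ is $K$-regular, although $C(A,x)=X$ is not of compact type.

## 4. THE EFFICIENCY CONDITION ON THE WHOLE FEASIBLE SET

Write $C=C(A,x)$ and $L=L(A,x)$. We shall use the elementary implications

$$c,c'\in C,\ c+c'\in L\ \Rightarrow\ c,c'\in L;\qquad y\in x+L\ \Rightarrow\ A-y\subseteq C. \tag{4.1}$$

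An admissible operator is injective on $L$. So if there is one of finite rank, then $\dim L<\infty$. Both of our constructions rest on the next lemma.

**Lemma 4.1.** *Let $A$ be the closed convex hull of a weakly compact set $S$. If $\dim L<\infty$ and $x+L$ contains no weak accumulation point of $S$, then $C$ is of compact type.*

*Proof.* The set $S'=S\setminus(x+L)$ is weakly compact, since only isolated points have been removed. By Krein's theorem, so is its closed convex hull $A'$. By (4.1), $A'\cap(x+L)$ is a closed face of $A'$. If it were nonempty, it would contain an extreme point of $A'$. That point would lie in $S'$ by Milman's theorem, which is impossible.

Thus $L+\mathbb R_+(A'-x)$ is a cone of compact type contained in $C$. It is closed and convex and contains $S-x$, so it equals $C$. ☐

For $n\in\{2,3,\dots,\infty\}$, let $H_n$ be $\mathbb R^n$, or $\ell_2$ if $n=\infty$. Call a nonzero $u\in H_n$ *lexicographically positive* if its first nonzero coordinate is positive. Let $(q_j)$ list the normalizations of all finitely supported, lexicographically positive vectors with rational coordinates, each of them infinitely often. In $\mathbb R\times H_n$, put

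$$z=(1,0),\qquad z_j=(1,q_j/j^2),\qquad A_n=\operatorname{cl}\operatorname{conv}\big(\{0\}\cup\{z_j/j\mid j\ge1\}\big).$$

**Theorem 4.1.** *The set $A_n$ is compact and convex, $0$ is an exposed point of it, and $C(A_n,0)$ is not closed. For every Banach space $Y$ and every ordering cone $K\subseteq Y$:*

1.) *If $\dim Y<n$, then $A_n$ is $K$-regular at each of its points.*

2.) *If $\dim Y\ge n$, then $A_n$ is not $K$-regular at $0$.*

*For $n=\infty$, the two cases mean finite and infinite dimension, respectively.*

*Proof.* Since $z_j/j\to0$, the set $A_n$ is compact and consists of the sums $\sum\lambda_jz_j/j$ with $\lambda_j\ge0$ and $\sum\lambda_j\le1$. Hence every nonzero $(t,u)\in C(A_n,0)$ has $t>0$ and $u$ lexicographically positive. In particular, $0$ is exposed and $z=\lim z_j\notin C(A_n,0)$.

1.) Let $m=\dim Y$, and let $T$ be admissible on $C=C(A_n,x)$. If $0\notin x+L$, Lemmas 4.1 and 3.2 apply. So assume $x\in L$. Then all $z_j$ lie in $C$, by (4.1).

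As $m<n$, there is a lexicographically positive $u$, supported on the first $m+1$ coordinates, with $T(0,u)=0$. Keeping its leading zeros and enclosing its other coordinates in a small rational box, we write $u$ as a finite positive combination of the $q_j$. Each $q_j$ is listed infinitely often, so $(1,\tau q_j)\in\operatorname{conv}\{z_i\}$ for all small $\tau>0$. Averaging gives $(1,su)\in C$ for all small $s>0$. It follows that

$$T(c+tz)\notin-K\quad(c\in C,\ t>0). \tag{4.2}$$

Indeed, the vectors $c+t(1,su)\in C$ all have the image $T(c+tz)$, and they cannot all be zero.

Let $R=\{z\}\cup\{z_j\mid z_j\notin L\}$ and $W=\operatorname{cl}\operatorname{conv}R$. Both sets are compact. We claim that

$$T(v+tw)\notin-K\quad(v\in L,\ t>0,\ w\in W). \tag{4.3}$$

Since $Y$ is finite-dimensional, $T(W)=\operatorname{conv}T(R)$, so we may assume $w\in\operatorname{conv}R$. If $z$ occurs in $w$ with a positive coefficient, use (4.2). Otherwise $v+tw$ lies in $C$ and is nonzero by (4.1), so admissibility applies.

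By (4.3), $W\cap L=\emptyset$, and $T$ is admissible on the cone $L+\mathbb R_+W$. This cone is of compact type and contains $-x$ and all $z_j$. It therefore contains $C$, and Lemma 3.2 shows that $T$ is uniformly admissible on $C$.

2.) Take a separable closed subspace $Z\subseteq Y$ of dimension $n$ and a nonzero $k^*\in Z^*$ that is positive on $(K\cap Z)\setminus\{0\}$. Choose $y_1\in Z$ with $k^*(y_1)=1$ and a normalized basic sequence $y_2,y_3,\dots$ in $\ker k^*$, of length $n-1$ if $n$ is finite. Put

$$T(t,u)=u_1y_1+\sum_{i\ge2}2^{-i}u_iy_i.$$

For lexicographically positive $u$ we have $T(t,u)\ne0$ and $k^*(T(t,u))\ge0$. So $T$ is admissible on $C(A_n,0)$. As $Tz_j\to0$, it is not uniformly admissible. ☐

**Remark 4.1.** For finite $n$ and $K=\mathbb R^n_+$, the failure occurs with the quadratic map $f(t,u)=u-t^2(1,\dots,1)$. It satisfies (1.2) at $0$, but all coordinates of $f(z_j/j)$ are negative for $j\ge2$. The dimension $n+1$ is the least possible for such an example at an exposed point. For if $\dim X\le n$, some operator into $\mathbb R^{n-1}$ is injective on the affine hull of $\mathbf B$. Regularity for $n-1$ objectives then makes $\mathbf B$ compact, by Proposition 3.1.

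The infinite-dimensional set $A_\infty$ has empty interior. For bodies there is an obstruction, which comes from counting. A set $V\subseteq A$ is a *James boundary* of $A$ if every functional attains its maximum on $A$ at a point of $V$. The next lemma uses a perturbation argument that goes back to Fonf (compare [8]).

**Lemma 4.2.** *Let $X$ be reflexive, $A$ a body with $0\in\operatorname{int}A$, and $\rho:A\to[0,\infty)$ bounded. Let $E\subseteq A$ be such that, for every $x^*\in X^*$, the function $x^*+\rho$ attains its supremum over $A$ at a point of $E$. Then $E$ is not covered by an increasing sequence of proper closed subspaces $X_N$.*

*Proof.* Suppose that it is; we may assume $E\cap X_1\ne\emptyset$. Define convex Lipschitz functions on $X^*$ by

$$\Phi(x^*)=\sup_A(x^*+\rho),\qquad\Phi_N(x^*)=\sup_{E\cap X_N}(x^*+\rho),\qquad p=\sup_N\Big(\Phi_N+\frac1N\Big).$$

By assumption $p>\Phi$ everywhere, and $\Phi\ge r\|\cdot\|$ for some $r>0$. Hence $D=\{p\le p(0)\}$ is nonempty, convex and weakly compact.

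Given $x^*\in D$, choose $M$ such that $p>\Phi+1/M$ on a neighborhood of $x^*$. There $p=\max_{N\le M}(\Phi_N+1/N)$. Consequently $p(x^*\pm y^*)=p(x^*)$ for all small $y^*$ that annihilate $X_M$. So $D$ has no extreme point, contrary to the Krein–Milman theorem. ☐

We also need the following consequence of (AL2).

**(F)** *If $X$ is reflexive and infinite-dimensional with $\operatorname{dens}X=\kappa$, there are nonzero $e_\alpha\in B(X)$, $\alpha<\kappa$, such that $(x^*(e_\alpha))_\alpha\in c_0(\kappa)$ for every $x^*\in X^*$.*

Indeed, the coordinates of an injective operator $X^*\to c_0(\Gamma)$ of norm one are elements of $B(X)$ with dense span, so at least $\kappa$ of them are nonzero. Since $\operatorname{dens}X^*=\kappa$, (F) also applies to $X^*$.

**Proposition 4.1.** *Let $A$ be a body in an infinite-dimensional reflexive space $X$ with $\operatorname{dens}X=\kappa$.*

1.) (compare [9]) *If $X$ is separable, then $A$ has $\mathfrak c$ exposed points.*

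2.) *Every James boundary $V$ of $A$ has at least $\kappa^\omega$ points.*

*Proof.* We may assume $0\in\operatorname{int}A$.

1.) We adapt Straszewicz's farthest point argument. Let $(x_n^*)\subseteq B(X^*)$ separate points, and put $\rho(w)=\sum2^{-n}x_n^*(w)^2$. This function is weakly continuous on $A$, so $x^*+\rho$ has a maximizer $v\in A$ for each $x^*$. For $w\in A\setminus\{v\}$,

$$(x^*+\rho'(v))(w-v)=(x^*+\rho)(w)-(x^*+\rho)(v)-\rho(w-v)<0.$$

Thus $v$ is exposed. By Lemma 4.2, applied with finite-dimensional $X_N$, the set of exposed points is uncountable.

In the weak topology $A$ is compact and metrizable, and the set of maximizers of $x^*$ on $A$ depends upper semicontinuously on $x^*$. So the functionals with a unique maximizer form a $G_\delta$ subset of $X^*$, on which the maximizer is a continuous function. The exposed points therefore form an uncountable analytic set, and such a set has cardinality $\mathfrak c$.

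2.) Let $M\subseteq X^*$ be a closed, separable, infinite-dimensional subspace, and let $q:X\to M^*$ be the canonical quotient map. Every exposed point of the body $q(A)$ is exposed by an element of $M$, and so belongs to $q(V)$. By 1.), $|V|\ge\mathfrak c$.

Apply (F) to $X^*$, and index the resulting functionals $e_t^*$ by the finite sequences $t$ of ordinals below $\kappa$. For each $v\in X$, the set $\operatorname{supp}v=\{t\mid e_t^*(v)\ne0\}$ is countable. Let $b$ be an infinite sequence of such ordinals, with initial segments $b|k$. The subspaces

$$X_N=\{v\in X\mid e^*_{b|k}(v)=0\text{ for all }k\ge N\}$$

are closed, proper and increasing. Lemma 4.2 with $\rho=0$ gives $v_b\in V$ whose support contains infinitely many $b|k$. These initial segments determine $b$, and a countable set has at most $\mathfrak c$ subsets. So the fibers of $b\mapsto v_b$ have at most $\mathfrak c$ elements, and $\kappa^\omega\le|V|\cdot\mathfrak c=|V|$. ☐

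We can now prove the main result.

**Theorem 4.2.** *For an infinite-dimensional Banach space $X$ with $\operatorname{dens}X=\kappa$, the following are equivalent.*

1.) *$X$ is reflexive and $\kappa^\omega=\kappa$.*

2.) *For every nonempty bounded closed convex $Q\subseteq X$ and every $\varepsilon>0$, there is a closed convex set $A$ with $Q\subseteq A\subseteq Q+\varepsilon B(X)$ that has an exposed point and is $K$-regular at each of its points, for every ordering cone $K$ in every finite-dimensional space.*

3.) *Some body in $X$ has an exposed point and is $\mathbb R^2_+$-regular at each of its points.*

*In 2.), $A$ can be chosen symmetric if $Q=-Q$. If $X$ is separable, no body with an exposed point is even $\mathbb R_+$-regular at each of its points.*

*Proof.* 1.) ⇒ 2.) The cardinal $\kappa$ is uncountable, and $|Q|\le|X|\le\kappa^\omega=\kappa$. So there is a map $\alpha\mapsto y_\alpha$ from $\kappa$ onto $Q$ whose fibers are all uncountable. With $(e_\alpha)$ from (F), put

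$$S=Q\cup\{y_\alpha+\varepsilon e_\alpha\mid\alpha<\kappa\}.$$

If $Q=-Q$, replace $S$ by $S\cup-S$. Let $A$ be the closed convex hull of $S$. Then $Q\subseteq A\subseteq Q+\varepsilon B(X)$, and $A$ has an exposed point by (AL1).

As $Q$ is weakly compact, each weakly open set $U\supseteq Q$ contains $Q+U_0$ for some weak neighborhood $U_0$ of $0$. All but finitely many of the vectors $\pm\varepsilon e_\alpha$ lie in $U_0$, so $S\setminus U$ is finite. Hence $S$ is weakly compact, and its weak accumulation points lie in $Q$.

Let $x\in A$, and let $T$ be an operator of finite rank that is admissible on $C$. Then $\dim L<\infty$, and $Te_\alpha=0$ for all but countably many $\alpha$. Suppose that $y\in Q\cap(x+L)$. Choose $\alpha$ with $y_\alpha=y$ and $Te_\alpha=0$. By (4.1), $\varepsilon e_\alpha\in A-y\subseteq C$, which contradicts admissibility. So $Q\cap(x+L)=\emptyset$. By Lemmas 4.1 and 3.2, $T$ is uniformly admissible, and Lemma 3.1 gives regularity.

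2.) ⇒ 3.) Take $Q=B(X)$.

3.) ⇒ 1.) Let $A$ be such a body, and apply Proposition 3.1 at an exposed point $x$. For some $M>0$, the set $A-x$ lies in the weakly compact set $[0,M]\cdot\operatorname{cl}\mathbf B$. Since $A$ has interior points, $X$ is reflexive.

Call $v\in A$ a *vertex* if the functionals whose only maximizer on $A$ is $v$ form a set with nonempty interior. These sets are disjoint for different $v$, so the set $V$ of vertices satisfies $|V|\le\operatorname{dens}X^*=\kappa$.

We show that $V$ is a James boundary. Let $x^*\in X^*$, and let $F$ be its set of maximizers on $A$. By (AL1), some $y^*\in X^*$ has a unique maximizer $v$ on $F$. Then $T=(-x^*,-y^*)$ is admissible on $C(A,v)$ for $K=\mathbb R^2_+$. By regularity, there is $a>0$ with

$$\max\{-x^*(c),-y^*(c)\}\ge a\|c\|\quad(c\in C(A,v)).$$

Put $\delta=a/(a+\|y^*\|)$. Whichever term gives the maximum, the inequality $x^*(c)\le0$ leads to

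$$(x^*+\delta y^*)(c)\le-\delta a\|c\|\quad(c\in C(A,v)).$$

Every functional at distance less than $\delta a$ from $x^*+\delta y^*$ therefore has $v$ as its only maximizer. So $v\in V\cap F$, as required. Proposition 4.1 now gives $\kappa^\omega\le|V|\le\kappa$.

Finally, let $X$ be separable, and suppose that a body with an exposed point is $\mathbb R_+$-regular everywhere. As before, $X$ is reflexive and $V$ is countable. By Lemma 3.1, every exposed point is a vertex. This contradicts the first part of Proposition 4.1. ☐

**Corollary 4.1.** *For every $\varepsilon>0$, the space $\ell_2(\mathfrak c)$ has a $(1+\varepsilon)$-equivalent norm on whose unit ball (1.2) implies (1.3) at every point, whenever $Y$ is finite-dimensional. No equivalent norm on $\ell_2$ has this property. On $\ell_2(\omega_1)$, such a norm exists if and only if the continuum hypothesis holds.*

*Proof.* Apply Theorem 4.2 and (AL1), noting that $\mathfrak c^\omega=\aleph_0^\omega=\aleph_1^\omega=\mathfrak c$. ☐

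The exposed point in Theorem 4.2 is needed to exclude vacuous regularity. For the unit ball of $c_0$, every $L(A,x)$ is infinite-dimensional, so (1.2) never holds with finitely many objectives.

## 5. THE CONCLUSION

The minimality condition of [10] is valid precisely for barrelled range spaces. For closed convex feasible sets in Banach spaces, the room for improving the efficiency condition depends on the objective space. If that space is separable and infinite-dimensional and (1.2) can be satisfied, only a finite-dimensional subspace can be added to a cone with a weakly compact base. For finitely many objectives, each additional objective imposes a strictly stronger requirement. In infinite dimensions, a body with an exposed point can meet all these requirements everywhere exactly when the space is reflexive and $\kappa^\omega=\kappa$. In nonseparable spaces our proof of necessity uses two objectives, and we do not know whether one suffices.
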